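# Uniformly Calibrated Egger Intercept Tests in Two-Sample Summary-Data Mendelian Randomization with Arbitrarily Weak Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Egger intercept (MEI) test of Ma et al. (2026) detects directional or correlated pleiotropy after randomized instrument selection. With $m$ selected instruments of average strength $\kappa_\lambda$, its statistic is known to be asymptotically standard normal when $\kappa_\lambda\sqrt m\to\infty$. We show that, without this condition, its limiting type I error can be arbitrarily close to one. We then construct a randomized version that is asymptotically standard normal with no condition on instrument strength. It is asymptotically equivalent to the MEI statistic whenever the original conditions hold, and it allows sample overlap and an all-positive coding chosen from the data. If the pleiotropic effects have $r>2$ moments and the instruments have comparable leverage, its null distribution is within $m^{1-r/2+o(1)}$ of the standard normal in total variation, however weak the instruments are. No statistic asymptotically equivalent to the MEI statistic achieves a better exponent. For sub-exponential pleiotropy, the error is exponentially small in a power of $m$.

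## 1 Introduction

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by using single nucleotide polymorphisms (SNPs) as instrumental variables (IVs). Inverse-variance weighted estimators tolerate pleiotropic effects that are centered at zero and unrelated to instrument strength. The usual check of this requirement is the intercept test of Egger regression (Bowden et al., 2015). That test is distorted by measurement error and winner's curse, and it depends on allele coding (Lin et al., 2022; Hartwig et al., 2026).

Ma et al. (2023) removed both biases from causal effect estimation through randomized selection and Rao–Blackwellization. Their approach has been extended to overlapping samples (Liu et al., 2026) and to the Egger slope (Su et al., 2026). Ma et al. (2026) used it to build the modified Egger intercept (MEI) test, and their Theorem 1 is the closest predecessor of our results. Each of these limit theorems assumes $\kappa_\lambda\sqrt m\to\infty$ or more, so that the causal effect can be estimated consistently. The weak-instrument-robust tests of Wang and Kang (2022) need no such condition, but they concern a specified value of the causal effect. In a pleiotropy test, that effect is a nuisance parameter.

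The difficulty is that the MEI numerator is a U-statistic that degenerates as the instruments weaken. Wald statistics have nonstandard limits at such singular points (Drton and Xiao, 2016). For identically distributed data, incomplete U-statistics restore normality at the cost of extra variance, with Berry–Esseen-type guarantees (Sturma et al., 2022; Leung and Sturma, 2024). In MR, every SNP has its own unknown effect and the distribution of pleiotropy is unspecified.

This article removes the strength condition at no asymptotic cost in the regime of Ma et al. (2026). We first give a closed-form jackknife statistic that needs a weaker condition. We then recalibrate it so that none is needed (Theorem 1). Finally, we determine the best possible exponent for the error of the null approximation (Theorems 2 and 3). With more than three moments, the rate is faster than the Berry–Esseen rate $m^{-1/2}$.

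The recalibration draws on three classical ideas. Wijsman (1958) built similar tests from unbiased estimators of zero in exponential families. Hoeffding (1977) showed that, under moment constraints, such estimators have a leave-one-out form; see Zhu and Duchi (2026) for a recent leave-one-out approach to tests of a mean. Stein (1972) introduced the differential equation that we solve. We combine these in a leave-two-out random density whose expectation is exactly uniform. The main work is to prove that it stays nonnegative throughout the transition to degeneracy.

## 2 Notation and assumptions

For $p$ independent SNPs, let $\gamma_j$ be the effect on the exposure and $\Gamma_j=\beta\gamma_j+\alpha_j$ the effect on the outcome. The $\gamma_j$ are fixed and the pleiotropic effects $\alpha_j$ are random. The null hypothesis of no directional or correlated pleiotropy is
$$H_0:\ E\alpha_j=0\quad\text{for every }j.$$
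Selection is based on $\tilde z_j=\hat\gamma_j/\sigma_{X_j}+Z_j$, where the $Z_j\sim N(0,\eta^2)$ are generated independently.

**Assumption 1.** Given the $\alpha_j$, the pairs $(\hat\gamma_j,\hat\Gamma_j)$ are independent and bivariate normal. They have means $(\gamma_j,\Gamma_j)$, known standard deviations $(\sigma_{X_j},\sigma_{Y_j})$ and known correlations $\rho_j$. With $\nu=\max_j\sigma_{Y_j}$, the numbers $\sigma_{X_j}/\nu$, $\sigma_{Y_j}/\nu$, $1-\rho_j^2$ and $\eta$ are bounded and bounded away from zero, and $\beta$ is bounded.

**Assumption 2.** The $\alpha_j$ are independent, and $E|\alpha_j/\nu|^r$ is bounded for some fixed $r>2$.

Ma et al. (2026) take $\rho_j=0$ and identically distributed $\alpha_j$. Their proof uses Assumption 2 with $r=3$.

The selected set is $\mathcal S_\lambda=\{j:\lambda<|\tilde z_j|\le\lambda'\}$, where ordinarily $\lambda'=\infty$. We allow two codings.

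1. A coding fixed in advance. Here we put $I=\{z:\lambda<|z|\le\lambda'\}$.
2. All-positive coding, in which each selected SNP is oriented so that $\tilde z_j>0$. Here we put $I=(\lambda,\lambda']$.

The second coding uses the sign of $\tilde z_j$, whereas the conventional version uses that of $\hat\gamma_j$. From now on, all symbols refer to the coded SNPs, and the selected ones are labeled $1,\dots,m$.

Probabilities are conditional on the selected set and its orientations, unless stated otherwise. The SNPs remain independent under this conditioning. Our limit theorems hold along every sequence satisfying their conditions. They therefore also hold unconditionally when those conditions hold in probability.

Let $w_j=\sigma_{Y_j}^{-2}$ and $\bar\gamma=m^{-1}\sum_j\gamma_j$, and define
$$\kappa_\lambda=\frac1m\sum_j\frac{\gamma_j^2}{\sigma_{X_j}^2},\qquad \theta=\sum_jw_j\gamma_j^2,\qquad T=\sum_jw_j\gamma_j .$$
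With $g_j=(\gamma_j-\bar\gamma)^2/\nu^2$, $g=\max_jg_j$ and $D=\sum_jg_j$, we measure leverage by
$$\ell_j=\frac1m+\frac{g_j}{D+m},\qquad \ell=\frac{1+g}{D+\sqrt m}.$$
These satisfy $\sum_j\ell_j\le2$, $\ell_j\le2\ell$ and $1/m\le\ell\le1$.

**Assumption 3.** $\ell\to0$.

Ma et al. (2026) assume $m\to\infty$ and $g/D\to0$, which imply Assumption 3. Our assumption imposes no lower bound on strength. For example, it holds if $m\to\infty$ and every $\gamma_j$ is zero.

It can also be enforced by design. With unconditional probability at least $1-2/p$, every $\tilde z_j$ is within $2\{(1+\eta^2)\log p\}^{1/2}$ of its mean. Hence, if $(\lambda'^2+\log p)/\sqrt m\to0$, Assumption 3 holds in probability for completely arbitrary $\gamma_j$.

Constants $c,C>0$ depend only on $r$ and the bounds in Assumptions 1 and 2, unless stated otherwise.

## 3 Review of the MEI test

Let $\psi(z)=\log P\{z+N(0,\eta^2)\in I\}$. The Rao–Blackwellized estimate of $\gamma_j$ and its variance estimate are
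$$x_j=\hat\gamma_j-\sigma_{X_j}\psi'(\hat\gamma_j/\sigma_{X_j}),\qquad \hat\sigma_j^2=\sigma_{X_j}^2\{1-\psi''(\hat\gamma_j/\sigma_{X_j})\}.$$
For $I=\{|z|>\lambda\}$, these are the estimates of Ma et al. (2023). Following the overlap correction of Liu et al. (2026), put $o_j=\rho_j\sigma_{Y_j}/\sigma_{X_j}$ and
$$y_j=\hat\Gamma_j+o_j(x_j-\hat\gamma_j),\qquad A_j=x_j^2-\hat\sigma_j^2,\qquad B_j=x_jy_j-o_j\hat\sigma_j^2 .$$

Write $\hat\theta_1=\sum_jw_jB_j$, $\hat\theta_2=\sum_jw_jA_j$, $\hat T=\sum_jw_jx_j$ and $\hat\beta_{\rm R}=\hat\theta_1/\hat\theta_2$. When $\rho_j=0$, the MEI statistic is
$$Z_{\rm ME}=\frac{\hat\Lambda_{\rm R}+\sum_jw_j^2\hat\sigma_j^2y_j}{(\sum_jw_j^2\hat u_j^2)^{1/2}},$$
where
$$\hat\Lambda_{\rm R}=\hat\theta_2\sum_jw_jy_j-\hat\theta_1\hat T,\qquad \hat u_j=(y_j-\hat\beta_{\rm R}x_j)\hat\theta_2-(B_j-\hat\beta_{\rm R}A_j)\hat T .$$
For a fixed coding and $\lambda'=\infty$, Theorem 1 of Ma et al. (2026) gives $Z_{\rm ME}\xrightarrow{d}N(0,1)$ under $H_0$, provided that $m\to\infty$, $g/D\to0$ and $\kappa_\lambda\sqrt m\to\infty$.

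## 4 Methods

### 4.1 The jackknife MEI test

Set $H_{jj}=0$ and, for $j\ne k$,
$$H_{jk}=w_jw_k(y_jA_k+y_kA_j-B_jx_k-B_kx_j).$$
Each $H_{jk}$ involves only two SNPs and has mean zero under $H_0$ (Appendix A). Define
$$U=\sum_{j<k}H_{jk},\quad U_j=\sum_kH_{jk},\quad S=\sum_jU_j^2,\quad Q=\sum_{j<k}H_{jk}^2,\quad Q_j=\sum_kH_{jk}^2 .$$
When $\rho_j=0$, the statistic $U$ is exactly the numerator of $Z_{\rm ME}$, because the correction added to $\hat\Lambda_{\rm R}$ cancels its diagonal terms. Studentizing in the manner of the jackknife for U-statistics (Arvesen, 1969) gives
$$Z_{\rm JME}=U/\sqrt S,$$
with $Z_{\rm JME}=0$ if $S=0$. This statistic needs no estimate of $\beta$. However, neither $Z_{\rm ME}$ nor $Z_{\rm JME}$ is asymptotically normal at every instrument strength.

**Proposition 1.** *Take a fixed coding, fixed $\lambda$ and $\eta$, $\lambda'=\infty$, $\sigma_{X_j}=\sigma_{Y_j}=\nu$ and $\rho_j=\alpha_j=0$. Let $p\to\infty$.*

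*(a) Suppose that $\gamma_j=\nu p^{-1/3}\{2+(-1)^j\}$ before selection. Then the limiting type I error of the two-sided MEI test tends to one as $|\beta|\to\infty$.*

*(b) Suppose that every $\gamma_j$ is zero. Then $Z_{\rm JME}$ converges to a distribution other than $N(0,1)$.*

The proof is in Appendix E.

### 4.2 The uniformly calibrated MEI test

Choose a tuning parameter $\epsilon=\epsilon_m\in(0,1]$ and put
$$M=Q+\epsilon S+m^2/\nu^2 .$$
The ratio $M/S$ measures how close $U$ is to degeneracy. Let $t_0$ be the absolute constant of Lemma 1 below, and let
$$\varrho(t)=\{1-(t/t_0)^{1/8}\}_+^3,\qquad b(t)=1-\varrho(t).$$
Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For $v\in[0,1]$ and $u=U/\sqrt S$, define
$$\Psi_v(U,S,M)=-\frac{2}{\sqrt S\,\phi(u)}\sum_{n\ge1}\varrho(M/S)^n\,\frac{\cos(\pi nv)\sin\{\pi n\Phi(u)\}}{\pi n},$$
with $\Psi_v=0$ if $S=0$.

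A superscript $j$ or $jk$ means that the corresponding rows and columns of $H$ have been set to zero. The term $m^2/\nu^2$ is left unchanged. Define
$$\hat f(v)=1+\sum_{j<k}H_{jk}\,\Psi_v(U^{jk},S^{jk},M^{jk}).$$
Every cosine integrates to zero, so $\int_0^1\hat f=1$. The multiplier of $H_{jk}$ is bounded (Appendix B) and independent of $H_{jk}$. Therefore, under $H_0$,
$$E\hat f(v)=1\quad\text{for every }v\in[0,1].\tag{1}$$
This identity is exact for every $m$, every instrument strength and every centered distribution of pleiotropy.

To use $\hat f$ as a density, we need it to be nonnegative. Consider the event that no single SNP is too influential,
$$\mathcal G=\Big\{\max_j(U_j^2+Q_j)\le M/200\Big\}.$$

**Lemma 1.** *There are absolute constants $t_0\in(0,1/4]$ and $C$ such that the following hold for every symmetric matrix $H$ with zero diagonal and every $\epsilon\in(0,1]$.*

*(a) On $\mathcal G$, the function $\hat f$ is a probability density, and*
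$$\int_0^1\big[\cos(\pi v)-\cos\{\pi\Phi(Z_{\rm JME})\}\big]^2\hat f(v)\,dv\le4\,b(M/S).$$

*(b) In all cases $\sup_v|\hat f(v)|\le C\Omega^3$, where $\Omega=1+\nu^2(S+Q)/m^2$.*

The proof is in Appendix B. On $\mathcal G$, we draw $v_*$ from $\hat f$ and set $Z_{\rm UME}=\Phi^{-1}(v_*)$. Outside $\mathcal G$, we set $Z_{\rm UME}=Z_{\rm JME}$.

**Theorem 1.** *Suppose that Assumptions 1–3 and $H_0$ hold, and that $\epsilon\to0$.*

*(a) With no condition on instrument strength,*
$$Z_{\rm UME}\xrightarrow{d}N(0,1).$$

*(b) If $\kappa_\lambda\sqrt m+\nu|T|/\sqrt m\to\infty$, then $Z_{\rm JME}-Z_{\rm UME}\xrightarrow{p}0$.*

*(c) If $\kappa_\lambda\sqrt m\to\infty$ and every $\rho_j=0$, then $Z_{\rm ME}-Z_{\rm UME}\xrightarrow{p}0$.*

The proof is in Appendix D. Parts (a) and (c) contain Theorem 1 of Ma et al. (2026), however slowly $\kappa_\lambda\sqrt m$ diverges. Part (b) shows that the nonrandomized statistic $Z_{\rm JME}$ already repairs the failure in Proposition 1(a).

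The equivalences in (b) and (c) persist under contiguous alternatives. These include all mean shifts with $\sum_j(E\alpha_j)^2=O(\nu^2)$, since such shifts can be absorbed into the Gaussian outcome errors. Thus no local power is lost where the original test was justified.

### 4.3 Accuracy of the null distribution

Identity (1) replaces the central limit theorem as the source of normality. The only remaining error comes from influential SNPs.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and $H_0$ hold. Suppose also that $\ell\le\epsilon m^{-s}$ and $\max_j|\gamma_j|\le\nu m^{1/s}$ for some $s>0$. Then*
$$d_{\rm TV}\{Z_{\rm UME},N(0,1)\}\le C\,m^s\epsilon^{-r/2}\sum_j\ell_j^{r/2}.$$
*If in addition $E\exp\{|\alpha_j|/(C_0\nu)\}\le2$ for all $j$, then*
$$d_{\rm TV}\{Z_{\rm UME},N(0,1)\}\le C\exp(-m^c).$$
*Here $c$ and $C$ may also depend on $s$ and $C_0$.*

Suppose, for example, that the $\gamma_j/\nu$ are bounded. More generally, suppose that they grow at most polynomially and $g\le C(1+D/m)$. Then $\ell_j\le C/m$ and $\ell\le C/\sqrt m$. With $\epsilon=1/\log m$, the first bound becomes $m^{1-r/2+o(1)}$, uniformly down to zero instrument strength. The next theorem shows that this exponent is optimal.

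**Theorem 3.** *Fix $r>2$. Let the selected effects be $\gamma_j=(-1)^j\nu$, with $\beta=\rho_j=0$ and $\sigma_{X_j}=\sigma_{Y_j}=\nu$. Let $Z'$ be any statistic, possibly randomized, such that $Z'-Z_{\rm ME}\xrightarrow{p}0$ when every $\alpha_j=0$. For all large $m$, there are independent, identically distributed $\alpha_j$ with $E\alpha_j=0$ and $E|\alpha_j/\nu|^r\le2$ for which*
$$|P(Z'>0)-1/2|\ge c\,m^{1-r/2}.$$

Theorems 2 and 3 are proved in Appendices D and E.

## 5 Discussion

An intercept test with a standard normal null limit does not require consistent estimation of the causal effect. Under the conditions of Theorem 2, its accuracy is governed by leverage and by the tails of the pleiotropic effects, whatever the strength of the instruments.

Several limitations remain. First, $Z_{\rm UME}$ uses one random draw beyond those used for selection. On $\mathcal G\cap\{M\ge4t_0S\}$ that draw is uniform, so the test has only trivial power there. Second, our results are theoretical. We have not optimized $t_0$ or run simulations, and the equivalence with $Z_{\rm ME}$ may emerge only for very large $m$. The statistic $Z_{\rm JME}$ involves no such constant. Third, the upper and lower rates differ by a factor $m^{o(1)}$. Finally, the correlations $\rho_j$ are treated as known.

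## Appendix A. Decomposition of the numerator

All three test statistics are invariant under a common change of units, so we take $\nu=1$ in the appendices. Throughout, $H_0$ holds and $|\cdot|$ denotes the Euclidean norm. Put $\delta_j=x_j-\gamma_j$ and $\chi_j=\delta_j^2-\hat\sigma_j^2$.

For two-sided selection, bounds of the following kind are due to Ma et al. (2023) and Liu et al. (2026). We give a proof that covers both codings.

**Lemma 2.** *We have $E\delta_j=E\chi_j=0$ and $E\delta_j^2\ge c$. Moreover, $E|\delta_j|^n+E|\chi_j|^n\le n^{Cn}$ for $n\ge2$.*

*Proof.* Rescale so that $\sigma_{X_j}=1$. The variable $G=\hat\gamma_j-\gamma_j-Z_j/\eta^2$ is $N(0,1+\eta^{-2})$ and independent of $\tilde z_j$. Its law is therefore unchanged by selection.

Given $\hat\gamma_j$ and $\tilde z_j\in I$, the mean and variance of $Z_j$ are $\eta^2\psi'$ and $\eta^2+\eta^4\psi''$. Hence
$$\delta_j=E(G\mid\hat\gamma_j),\qquad \chi_j=E(G^2-1-\eta^{-2}\mid\hat\gamma_j).$$
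The means vanish, and Jensen's inequality gives the moment bounds.

The post-selection density of $\hat\gamma_j$ is $f_0(z)\propto\phi(z-\gamma_j)e^{\psi(z)}$, and $\delta_j=-(f_0'/f_0)(\hat\gamma_j)$. Thus
$$E\delta_j^2\ge\Big(\int|f_0'|\Big)^2\ge4(\sup f_0)^2.$$
One of the at most two intervals forming $I$ has conditional probability at least $1/2$. Now $\hat\gamma_j=\{\tilde z_j+\eta^2(G+\gamma_j)\}/(1+\eta^2)$, and restricting a normal variable to an interval does not increase its variance. So $\hat\gamma_j$ has variance at most one given that interval. By Chebyshev's inequality, $f_0$ gives mass at least $3/8$ to some interval of length 4. Hence $\sup f_0\ge3/32$. ∎

Write
$$\hat\Gamma_j-o_j\hat\gamma_j=(\beta-o_j)\gamma_j+\alpha_j+e_j.$$
Here $e_j$ is centered normal, with variance of order one, and is independent of $(\hat\gamma_j,Z_j,\alpha_j)$. Define the centered variables
$$\xi_j=\alpha_j+e_j-(\beta-o_j)\delta_j,\qquad \zeta_j=(\alpha_j+e_j)\delta_j-(\beta-o_j)\chi_j .$$
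Then
$$y_j-\beta x_j=\xi_j,\qquad B_j-\beta A_j=\gamma_j\xi_j+\zeta_j,\qquad A_j=\gamma_j^2+2\gamma_j\delta_j+\chi_j.$$
On substituting into $H_{jk}$, the antisymmetric terms $\beta(x_jA_k-A_jx_k)$ cancel. This leaves $H_{jk}=h_{jk}+h_{kj}$, where
$$h_{jk}=w_jw_k\big[\xi_j\{\gamma_k(\gamma_k-\gamma_j)+(2\gamma_k-\gamma_j)\delta_k+\chi_k\}-\zeta_j(\gamma_k+\delta_k)\big].$$
Given SNP $k$, the variable $h_{jk}$ is centered. In particular, $EH_{jk}=0$.

Let $E_j$ denote expectation given all variables of SNP $j$, and put $\tilde H_{jk}=H_{jk}-E_jH_{jk}$. With $d_j=\theta-\gamma_jT$ and $T_j=T-w_j\gamma_j$, we obtain
$$U_j=L_j+R_j,\qquad L_j=w_j(\xi_jd_j-\zeta_jT_j),\qquad R_j=\sum_k\tilde H_{jk}.$$
Define
$$\tau_j^2=d_j^2+T_j^2,\qquad c_{jk}^2=1+\gamma_j^2+\gamma_k^2+\gamma_k^2(\gamma_k-\gamma_j)^2,\qquad \mathcal V=m(\theta D+T^2+m).$$
The variable $W_j=(1+|e_j|)(1+|\delta_j|+|\chi_j|)$ is independent of $\alpha_j$ and satisfies $EW_j^n\le n^{Cn}$. The formulas above give
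$$\begin{aligned}|L_j|&\le C(1+|\alpha_j|)W_j\tau_j,\\ |H_{jk}|+|\tilde H_{jk}|&\le CW_jW_k\{(1+|\alpha_j|)c_{jk}+(1+|\alpha_k|)c_{kj}\}.\end{aligned}\tag{2}$$

**Lemma 3.** *We have $m\theta(D+\sqrt m)\le C\mathcal V$, and $m^2+\sum_j\tau_j^2\asymp\mathcal V$ for large $m$. Moreover,*
$$\tau_j^2+\sum_kc_{jk}^2\le C\ell_j\mathcal V,\qquad \sum_kc_{kj}^2\le C\ell\mathcal V,\qquad \sum_{j,k}c_{jk}^2\le C(m^2+\ell\mathcal V).$$

*Proof.* Let $w_+=\sum_jw_j$ and
$$D_w=\theta-T^2/w_+=\min_z\sum_jw_j(\gamma_j-z)^2\asymp D.$$
Then $\theta\asymp D+T^2/m$. Since $D\sqrt m\le D^2+m$ and $D\le C\theta$, the first claim follows. In particular,
$$m\theta(1+g)\le C\ell\mathcal V.\tag{3}$$
The second claim follows from $\sum_jw_jd_j^2=w_+\theta D_w$ and $\sum_j(T_j-T)^2\le C\theta\le C\mathcal V/m$.

Next, $d_j=\sum_kw_k\gamma_k(\gamma_k-\bar\gamma)-T(\gamma_j-\bar\gamma)$ and $m\gamma_j^2\le C\theta+2mg_j$. Therefore
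$$\tau_j^2\le C(\theta D+T^2g_j+T^2+\theta),\qquad \sum_kc_{jk}^2\le C\{\theta(1+g)+m+mg_j\}.$$
Similarly, $\sum_kc_{kj}^2\le C\{m\theta(1+g)+m\}$. The remaining claims now follow from (3), from $D\le C\theta$, and from $(T^2+m)(D+m)\le C\mathcal V$. ∎

## Appendix B. Proof of Lemma 1

**Step 1: The target density.** Let $\varrho=\varrho(M/S)$ and $b=1-\varrho$, and define
$$K(v)=1+2\sum_{n\ge1}\varrho^n\cos(\pi nv)\cos\{\pi n\Phi(u)\}.$$
This is the average of two Poisson kernels, so $K\ge(1-\varrho)/(1+\varrho)\ge b/2$. Orthogonality of the cosines gives
$$\int_0^1[\cos(\pi v)-\cos\{\pi\Phi(u)\}]^2K(v)\,dv=\frac{1-\varrho^2}{2}+b^2\cos^2\{\pi\Phi(u)\}\le2b.$$
For part (a), it thus suffices to prove $|\hat f-K|\le b/2$ on $\mathcal G$, since this implies $0\le\hat f\le2K$.

The function $F_n(u)=-\sin\{\pi n\Phi(u)\}/\{\pi n\phi(u)\}$ solves the Stein equation $uF_n-F_n'=\cos\{\pi n\Phi(u)\}$. Writing $\Psi=\Psi_v$, we get
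$$U\Psi-S\,\partial_U\Psi=K(v)-1.\tag{4}$$

**Step 2: Derivative bounds.** Let $\bar\Phi=1-\Phi$. For $u\ge0$,
$$F_n(u)=\pm\frac{\sin\{\pi n\bar\Phi(u)\}}{\pi n\bar\Phi(u)}\int_0^\infty e^{-uz-z^2/2}\,dz .$$
For $i\le2$, the $i$th derivatives of the two factors are at most $Cn^i(1+u)^{-i}$ and $C(1+u)^{-1-i}$ in absolute value. By symmetry,
$$|F_n^{(i)}(u)|\le Cn^i(1+|u|)^{-1-i}\quad\text{for all }u.$$
Also $|(t\partial_t)^i\varrho(t)^n|\le Cn^i\varrho(t)^{(n-2)_+}$ for $i\le2$, and $\sum_nn^2\varrho^{(n-2)_+}\le Cb^{-3}$.

On functions of $u$ and $t=M/S$, the operators $\sqrt S\partial_U$, $S\partial_S$ and $M\partial_M$ act as $\partial_u$, $-\frac12u\partial_u-t\partial_t$ and $t\partial_t$. Consequently, for $i_1+i_2+i_3\le2$,
$$|\partial_U^{i_1}\partial_S^{i_2}\partial_M^{i_3}\Psi|\le C\,b(M/S)^{-3}S^{-(1+i_1)/2-i_2}M^{-i_3}.\tag{5}$$
Likewise $|U\Psi|\le Cb^{-3}$. These constants do not depend on $t_0$.

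We also have $b(t)\ge\min\{1,(t/t_0)^{1/8}\}$, and $\Psi$ vanishes when $S\le M/t_0$. Since $M^{jk}\ge m^2+\epsilon S^{jk}$, the multipliers in $\hat f$ are bounded.

**Step 3: Deleting SNPs.** For a statistic $X$, write $\Delta_jX=X-X^j$ and $\Delta_{jk}X=X^{jk}-X^j-X^k+X$. Since $\sum_jU_j=2U$,
$$\hat f(v)-1=U\Psi-\sum_jU_j\Delta_j\Psi+\sum_{j<k}H_{jk}\Delta_{jk}\Psi.\tag{6}$$
With $\mathbf U=(U_j)_j$, direct expansion gives
$$\begin{aligned}\Delta_jU&=U_j,&\Delta_{jk}U&=H_{jk},\\ \Delta_jS&=U_j^2+2(H\mathbf U)_j-Q_j,&\Delta_{jk}S&=2(H^2)_{jk}+2H_{jk}(U_j+U_k-H_{jk}),\\ \Delta_jM&=Q_j+\epsilon\Delta_jS,&\Delta_{jk}M&=H_{jk}^2+\epsilon\Delta_{jk}S.\end{aligned}\tag{7}$$

Let $\mathbf x=(U,S,M)$. Suppose that, in some norm $\|\cdot\|$, the first two differentials of $\Psi$ are bounded by $J$ on the convex hull of $\mathbf x,\mathbf x^j,\mathbf x^k,\mathbf x^{jk}$. Interpolate bilinearly between these four points and integrate the mixed derivative. This gives
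$$|\Delta_{jk}\Psi|\le J\Big\{\|\Delta_{jk}\mathbf x\|+\big(\|\Delta_j\mathbf x\|+\|\Delta_{jk}\mathbf x\|\big)\big(\|\Delta_k\mathbf x\|+\|\Delta_{jk}\mathbf x\|\big)\Big\}.\tag{8}$$

**Step 4: Proof of (a).** On $\mathcal G$, we have $|U_j|+\sqrt{Q_j}\le\sqrt M/10$. Let a superscript $\circ$ denote deletion of one or two SNPs. The triangle inequality gives
$$|\sqrt{S^\circ}-\sqrt S|\le0.2\sqrt M,\qquad |\sqrt{M^\circ}-\sqrt M|\le0.3\sqrt M.\tag{9}$$

Suppose first that $M\ge4t_0S$. Then $\sqrt{S^\circ}\le0.6\sqrt{M/t_0}$ and $\sqrt{M^\circ}\ge0.7\sqrt M$. Every multiplier vanishes, so $\hat f=K=1$.

Now suppose that $t=M/S<4t_0$. The function $\hat f$ is unchanged when $H$ is multiplied by a constant and the term $m^2$ by its square. We may therefore take $S=1$ and $M=t$. Use the norm $\|(z_1,z_2,z_3)\|=|z_1|+|z_2|+|z_3|/t$. By (5) and (9), we can take $J=C(t/t_0)^{-3/8}$.

We have $\epsilon\le t\le1$, $\max_j|U_j|\le\sqrt t$ and $\sum_jQ_j=\|H\|_F^2\le2t$. Hence (7) yields
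$$\sum_j(\Delta_jS)^2\le Ct,\qquad \sum_j\|\Delta_j\mathbf x\|^2+\sum_{j<k}\|\Delta_{jk}\mathbf x\|^2\le C.$$
Taylor's formula then gives
$$\begin{aligned}\Big|\sum_jU_j\Delta_j\Psi-S\partial_U\Psi\Big|&\le CJ\sum_j|U_j|\Big(|\Delta_jS|+\frac{Q_j}{t}+\|\Delta_j\mathbf x\|^2\Big)\\&\le CJ\sqrt t .\end{aligned}$$
Here we used the Cauchy–Schwarz inequality for the first term and $\max_j|U_j|\le\sqrt t$ for the other two.

By (8) and the Cauchy–Schwarz inequality, the last sum in (6) has absolute value at most $CJ\sqrt Q\le CJ\sqrt t$. Combining these bounds with (4),
$$|\hat f-K|\le C\sqrt t\,(t/t_0)^{-3/8}=C\sqrt{t_0}\,(t/t_0)^{1/8}\le C'\sqrt{t_0}\,b(t).$$
The constant $C'$ is absolute. Choosing $t_0\le1/4$ with $C'\sqrt{t_0}\le1/2$ proves (a).

**Step 5: Proof of (b).** Rescale so that the term $m^2$ becomes 1, and use the Euclidean norm. On each convex hull in Step 3, the second coordinate is at most $C\Omega$ and the third is at least 1. Where $\Psi$ or its derivatives are nonzero, the second coordinate is also at least 1. So (5) allows $J=C\Omega^{3/8}$.

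By (7), the arrays $(\Delta_j\mathbf x)_j$ and $(\Delta_{jk}\mathbf x)_{j<k}$ have Euclidean norm at most $C\Omega$. Equations (6) and (8) give
$$|\hat f|\le C\Omega^{3/8}(1+\Omega^{3/2}+\Omega^{5/2})\le C\Omega^3.\qquad∎$$

**A consequence.** For a Borel set $\mathcal B\subset[0,1]$ with Lebesgue measure $|\mathcal B|$, identity (1) gives
$$P\{\Phi(Z_{\rm UME})\in\mathcal B\}-|\mathcal B|=P\{\Phi(Z_{\rm JME})\in\mathcal B,\ \mathcal G^c\}-E\Big(1_{\mathcal G^c}\int_{\mathcal B}\hat f\Big).$$
Hence, by Lemma 1(b),
$$d_{\rm TV}\{Z_{\rm UME},N(0,1)\}\le C\{E(\Omega^6)\,P(\mathcal G^c)\}^{1/2}.\tag{10}$$

## Appendix C. Truncation and moment bounds

Fix $a>0$ with $2\ell\le a^2\le1$, and let $a_j=a\ell_j^{-1/2}\ge1$. We modify $\alpha_j$ so that it is bounded by $a_j$ and remains centered.

First replace $\alpha_j$ by $\alpha_j1\{|\alpha_j|\le a_j\}$, and call its mean $\mu_j$. Then, independently with probability $|\mu_j|/(a_j+|\mu_j|)$, replace the result by $-a_j\operatorname{sign}(\mu_j)$. The new variable is centered and has second moment at most $2E\alpha_j^2$. We call the resulting null model the *truncated model*. Its total variation distance from the original model is at most
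$$2\sum_ja_j^{-1}E\big(|\alpha_j|1\{|\alpha_j|>a_j\}\big)\le Ca^{-r}\sum_j\ell_j^{r/2}.\tag{11}$$

We use three standard inequalities for independent $X_k$ and $n\ge2$ (see de la Peña and Giné, 1999).

1. *Rosenthal.* For real $X_k$, the moment $E(\sum X_k^2)^{n/2}$ is at most $n^{Cn}\{(\sum EX_k^2)^{n/2}+\sum E|X_k|^n\}$. If the $X_k$ are centered, the same bound holds for $E|\sum X_k|^n$.
2. *Marcinkiewicz–Zygmund.* For centered Euclidean vectors, $E|\sum X_k|^n\le n^{Cn}E(\sum|X_k|^2)^{n/2}$.
3. *Decoupling* (de la Peña, 1992). For vector-valued kernels and an independent copy $(X_k')$, we have $E|\sum_{j\ne k}f_{jk}(X_j,X_k)|^n\le C^nE|\sum_{j\ne k}f_{jk}(X_j,X'_k)|^n$.

Write $\mathbf L=(L_j)_j$ and $\mathbf R=(R_j)_j$.

**Lemma 4.** *In the truncated model, for $n\ge4$,*
$$\sum_jE(U_j^2+Q_j)^{n/2}\le n^{Cn}a^{n-2}\mathcal V^{n/2},\tag{12}$$
$$E(|\mathbf R|^2+Q)^{n/2}\le n^{Cn}(m^2+a^2\mathcal V)^{n/2},\qquad E|\mathbf L|^n\le n^{Cn}\mathcal V^{n/2}.\tag{13}$$
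*If $m$ and $\mathcal V/m^2$ are large enough, then also*
$$P(|\mathbf L|^2<c\mathcal V)\le e^{-c/\ell}.\tag{14}$$

*Proof.* We have $\omega_j:=E(1+|\alpha_j|)^n\le C^n(a^2/\ell_j)^{n/2-1}$. Apply Rosenthal's inequality given SNP $j$, and use (2) and Lemma 3. This gives
$$E(U_j^2+Q_j)^{n/2}\le n^{Cn}\Big\{\omega_j(\ell_j\mathcal V)^{n/2}+\Big(\sum_kc_{kj}^2\Big)^{n/2}+\sum_k\omega_kc_{kj}^n\Big\}.$$
Now sum over $j$. Since $\sum_jc_{kj}^n\le(C\ell_k\mathcal V)^{n/2}$ and $\sum_j\ell_j\le2$, the first and third terms in braces contribute at most $C^na^{n-2}\mathcal V^{n/2}$. The second contributes at most $(C\ell\mathcal V)^{n/2-1}C\mathcal V$. This proves (12).

For (13), apply decoupling to $\mathbf R=\sum_{j\ne k}\tilde H_{jk}\mathbf i_j$, where $\mathbf i_j$ is the $j$th coordinate vector. Given the first copy of the data, the decoupled sum is a sum over $k$ of independent centered vectors. Apply the Marcinkiewicz–Zygmund inequality, then (2), then Minkowski's inequality given both copies of the pleiotropic effects. We obtain
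$$E|\mathbf R|^n\le n^{Cn}E\,\Xi^{n/2},\qquad \Xi=\sum_j(1+\alpha_j^2)\sum_kc_{jk}^2 .$$
The same bound for $EQ^{n/2}$ follows directly from (2) and Minkowski's inequality.

The summands of $\Xi$ are independent and at most $Ca^2\mathcal V$, and $E\Xi\le C(m^2+\ell\mathcal V)$. Rosenthal's inequality gives the first part of (13). Replacing $\sum_kc_{jk}^2$ by $\tau_j^2$, so that the mean is at most $C\mathcal V$, gives the second.

For (14), note that $L_j$ equals $w_je_j(d_j-\delta_jT_j)$ plus terms not involving $e_j$. By Lemma 2, the variable $d_j-\delta_jT_j$ has second moment at least $c\tau_j^2$ and fourth moment at most $C\tau_j^4$. The Paley–Zygmund inequality and the bounded density of $e_j$ give
$$P(L_j^2\ge c\tau_j^2)\ge c,\tag{15}$$
whatever the law of $\alpha_j$. We have $\sum_j\tau_j^2\asymp\mathcal V$ and $\max_j\tau_j^2\le C\ell\mathcal V$. Hoeffding's inequality for $\sum_j\tau_j^21\{L_j^2\ge c\tau_j^2\}$ proves (14). ∎

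## Appendix D. Proofs of Theorems 1 and 2

### Proof of Theorem 1

By passing to subsequences, it suffices to prove (a) when $\mathcal V/m^2$ is bounded and when it diverges.

**Step 1: $\mathcal V/m^2$ is bounded.** Choose $a$ by $a^r=(2\ell)^{(r-2)/4}$. Then $a\to0$, and eventually $2\ell\le a^2\le1$. The bound (11) is at most $C\ell^{(r-2)/4}$, which tends to zero.

In the truncated model, (13) gives $E\Omega^6\le C$. Since $M\ge m^2$, inequality (12) with $n=4$ gives $P(\mathcal G^c)\le Ca^2$. By (10), the statistic $Z_{\rm UME}$ converges to $N(0,1)$ in total variation.

**Step 2: $\mathcal V/m^2\to\infty$.** We work in the original model. The $L_j$ are independent and centered. By (2) and (15), $EL_j^2\asymp\tau_j^2$ and $E|L_j|^r\le C\tau_j^r$. Thus $V_L=\sum_jEL_j^2\asymp\mathcal V$, and the Lyapunov ratio is at most $C\ell^{r/2-1}$. Therefore
$$V_L^{-1/2}\sum_jL_j\xrightarrow{d}N(0,1),\qquad |\mathbf L|^2/V_L\xrightarrow{p}1.$$

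The summands of
$$U-\sum_jL_j=\sum_{j<k}(H_{jk}-E_jH_{jk}-E_kH_{jk})$$
are orthogonal, as are those of each $R_j$. So (2) and Lemma 3 give
$$E\Big(U-\sum_jL_j\Big)^2+E|\mathbf R|^2+EQ\le C(m^2+\ell\mathcal V)=o(\mathcal V).$$
It follows that $S/V_L\xrightarrow{p}1$, that $M/S\xrightarrow{p}0$, and that
$$Z_{\rm JME}=V_L^{-1/2}\sum_jL_j+o_P(1).\tag{16}$$

Lemma 1(a), together with the definition of $Z_{\rm UME}$ outside $\mathcal G$, now gives $\Phi(Z_{\rm UME})-\Phi(Z_{\rm JME})\xrightarrow{p}0$. Since $Z_{\rm JME}$ is tight, $Z_{\rm UME}-Z_{\rm JME}\xrightarrow{p}0$. This completes (a).

It also proves (b). Indeed, $\kappa_\lambda\sqrt m\asymp\theta/\sqrt m$, and Lemma 3 gives $(\theta+|T|)/\sqrt m\le C\mathcal V/m^2$.

**Step 3: Comparison with $Z_{\rm ME}$.** The numerators of $Z_{\rm ME}$ and $Z_{\rm JME}$ agree, and expansion gives
$$U_j-w_j\hat u_j=w_jA_j\hat\Lambda_{\rm R}/\hat\theta_2+2w_j^2\hat\sigma_j^2y_j .$$
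We have $\sum_jE(\hat\sigma_j^2y_j)^2\le C(m+\theta)\le C\mathcal V/m$. Hence
$$\hat\Lambda_{\rm R}=U-\sum_jw_j^2\hat\sigma_j^2y_j=O_P(\sqrt{\mathcal V}).$$
Since $\theta/\sqrt m\to\infty$, we also have $\max_j\gamma_j^2\le C(\theta/m+g)\le C\ell\theta$. Consequently,
$$\sum_jEA_j^2\le C(m+\ell\theta^2)=o(\theta^2).$$
As $E\hat\theta_2=\theta$, this also gives $\hat\theta_2/\theta\xrightarrow{p}1$. Thus $\sum_j(U_j-w_j\hat u_j)^2=o_P(\mathcal V)$. The ratio of the two denominators tends to one, which proves (c). ∎

### Proof of Theorem 2

Bounded values of $m$ are covered by enlarging $C$, so let $m$ be large. Put $s'=s/r$ and $a^2=\epsilon m^{-2s'}$. Since $r>2$, we have $2\ell\le a^2\le1$. We work in the truncated model.

We first claim that, for $n\ge4$,
$$P(M<c\,\epsilon m^{-s'}\mathcal V)\le n^{Cn}m^{-ns'/2}+e^{-cm^s}.$$
If $\mathcal V\le m^{2+s'}$, the event is empty because $M\ge m^2$. Otherwise $m^2+a^2\mathcal V\le2m^{-s'}\mathcal V$. The claim then follows from $M\ge\epsilon S$ and $\sqrt S\ge|\mathbf L|-|\mathbf R|$, by (13), (14) and Markov's inequality.

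Combining the claim with (12), Markov's inequality and $a^{-2}\le m$ gives
$$P(\mathcal G^c)\le n^{Cn}m^{1-ns'/2}+e^{-cm^s}.$$
By (13) and the growth condition on the $\gamma_j$, we have $E\Omega^6\le C(\mathcal V/m^2)^6\le m^C$. By (10), the total variation error in the truncated model is therefore at most
$$m^C\big(n^{Cn}m^{1-ns'/2}+e^{-cm^s}\big)^{1/2}.\tag{17}$$
For a sufficiently large fixed $n$, this is at most $Cm^{1-r/2}\le C\sum_j\ell_j^{r/2}$. Adding (11), in which $a^{-r}=m^s\epsilon^{-r/2}$, proves the first bound.

Under the exponential moment condition, the left side of (11) is at most $C\sum_je^{-ca_j}$. Here $a_j\ge cm^{s/2-s'}$ and $s/2>s'$. In (17), take $n=\lfloor m^{c_1}\rfloor$, with $c_1>0$ so small that $n^C\le m^{s'/4}$. Both errors are then at most $C\exp(-m^c)$. ∎

## Appendix E. Proofs of Proposition 1 and Theorem 3

### Proof of Proposition 1

Let $\sigma_\delta^2$ and $\sigma_\chi^2$ be the variances of $\delta_j$ and $\chi_j$ when $\gamma_j=0$. The first is positive by Lemma 2. The second is positive because otherwise $A_j$ would vanish almost everywhere, contradicting $EA_j=\gamma_j^2$ for $\gamma_j\neq0$.

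(a) The ratio $m/p$ has a positive limit, so $T\asymp m^{2/3}$ and $\theta\asymp m^{1/3}$. By Lemma 2 and the continuity of $f_0$ in $\gamma_j$, the moments of $(\delta_j,\chi_j)$ converge uniformly to their values at $\gamma_j=0$. The central limit theorem gives
$$m^{-1/2}(\hat\theta_2,\hat\theta_1)\xrightarrow{d}(G_1,G_2),$$
where $G_1\sim N(0,\sigma_\chi^2)$ and $G_2\sim N(0,\sigma_\delta^2)$ are independent.

In probability, $\hat T/T\to1$, $\sum_jy_j/T\to\beta$ and $\hat\theta_2/T\to0$. The correction in the numerator is $O_P(m)=o_P(T\sqrt m)$. The law of large numbers gives
$$\frac{1}{mT^2}\sum_j\hat u_j^2=\sigma_\delta^2+\hat\beta_{\rm R}^2\sigma_\chi^2+o_P(1).$$
Hence
$$Z_{\rm ME}\xrightarrow{d}\frac{\beta G_1-G_2}{(\sigma_\delta^2+\sigma_\chi^2G_2^2/G_1^2)^{1/2}}.$$
The absolute value of this limit diverges almost surely as $|\beta|\to\infty$.

(b) The variables $e_j$, $\chi_j$, $\delta_je_j$ and $\delta_j$ are uncorrelated, because $\delta_j$ is odd and $\chi_j$ is even in $\hat\gamma_j$. Let $\mathbf G\sim N(0,I_4)$ and $F(\mathbf z)=\sigma_\chi z_1z_2-\sigma_\delta^2z_3z_4$. The central limit theorem and the law of large numbers give
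$$(U/m,\ S/m^2)\xrightarrow{d}\big(F(\mathbf G),\ |\nabla F(\mathbf G)|^2\big).$$
Since $2F(\mathbf z)=\mathbf z\cdot\nabla F(\mathbf z)$, the limit of $|Z_{\rm JME}|$ is at most $|\mathbf G|/2$. Its tails are therefore lighter than those of $N(0,1)$. ∎

### Proof of Theorem 3

We use a quantitative form of the contamination argument of Bahadur and Savage (1956). Let $P_h$ be the law of the data when every $\alpha_j=h/\sqrt m$, and put $G=m^{-1/2}\sum_j\hat\Gamma_j$.

Here $d_j=m+O(1)$ and $|T_j|\le2$. So (16) and Theorem 1 show that $Z'-G\to0$ in $P_0$-probability. The likelihood ratio of $P_h$ to $P_0$ is $e^{hG-h^2/2}$, which equals $1+hG$ up to $O(h^2)$ in $L^1(P_0)$. Thus, as $m\to\infty$ and $h\to0$,
$$P_h(Z'>0)=P_0(Z'>0)+h\{(2\pi)^{-1/2}+o(1)\}.$$

Set $\omega=(4\sqrt m)^{-r}$ and $h=4m\omega/(1-\omega)$, so that $h\asymp m^{1-r/2}$. Under $P'$, let the $\alpha_j$ independently equal $h/\sqrt m$ with probability $1-\omega$ and $-4\sqrt m$ with probability $\omega$. Then $E\alpha_j=0$, and $E|\alpha_j|^r\le2$ for large $m$. Moreover, $d_{\rm TV}(P',P_h)\le m\omega\le h/4$. For large $m$, it follows that
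$$P'(Z'>0)-P_0(Z'>0)\ge h/10 .$$
Both $P'$ and $P_0$ satisfy $H_0$. Under at least one of them, the probability that $Z'>0$ differs from $1/2$ by at least $h/20$. ∎
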